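# How Far the Corrector Can Be Recentred: A Sharp Threshold for Predictor-Corrector Methods for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor-corrector method of Bao, Huang, and Xia centres its second proximal step at the predicted point, whereas the extragradient method centres it at the current iterate. We give the predicted point a weight $\tau\in(0,1]$ and determine which weights are safe. We consider Lipschitz-type bifunctions that are pseudomonotone with respect to their solutions, a $\mu$-approximate predictor with $0<\mu\le1$, an exact corrector, a constant step size, and a $\beta$-strongly convex auxiliary function with $L$-Lipschitz gradient. Small steps give convergence for all such data if and only if
$$(\mu-\tau)^2>\frac L\beta\left[\tau^2+(1+\tau-\mu)^2\right].$$
Otherwise, for every step size, the method can cycle on a variational inequality in at most three variables. For $\mu=1$ the threshold is $\tau_*=1/(1+\sqrt{2L/\beta})$. In that case, on strongly pseudomonotone problems with condition number $\kappa$, the best constant step needs asymptotically $\Theta(\kappa)$, $\Theta(\kappa^{3/2})$, or $\Theta(\kappa^2)$ iterations per digit in the worst case, according as $\tau<\tau_*$, $\tau=\tau_*$, or $\tau>\tau_*$.

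## 1. Introduction

Convex minimization, saddle point problems, Nash games, and variational inequalities can all be written in the format of Blum and Oettli [1]. Let $C\subset\mathbb R^n$ be nonempty, closed, and convex. Let $f:C\times C\to\mathbb R$ be continuous, convex in its second argument, and zero on the diagonal. The equilibrium problem is to
$$\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{EP}$$
The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality problem (VIP).

Mastroeni [2] solves (EP) by repeated proximal steps on $f(x^k,\cdot)$, under strong monotonicity and a Lipschitz-type condition. Nguyen, Strodiot, and Nguyen [3] replace $f(x^k,\cdot)$ by a convex minorant, called a $\mu$-approximation, that passes a descent test. Flåm and Antipin [4] and Quoc, Muu, and Nguyen [5] use two steps, a predictor and a corrector, both centred at $x^k$. Like Korpelevich's extragradient method [6], their schemes need no strong monotonicity.

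Bao, Huang, and Xia [7] combine a $\mu$-approximate predictor with a corrector, but they centre the corrector at the predicted point. Their main theorem assumes a modulus of strong pseudomonotonicity which, for $0<\mu\le 1$, exceeds both Lipschitz-type constants. We ask how much of this recentring can be kept if that assumption is removed. Let $\tau$ be the weight of the predicted point, so that $\tau=1$ is the method of [7]. Under Assumption 1 below, with an exact corrector and a constant step size, we prove the following.

First, the inequality in the abstract guarantees convergence for small steps (Theorem 7). Second, if it fails, even with equality, no step size is safe (Theorem 13). For $\mu=1$ the counterexamples are strongly pseudomonotone, and away from the threshold they are linear and strongly monotone. For $\mu<1$ we only claim that they satisfy Assumption 1. Third, for $\mu=1$ we find the order of the best linear rate for every $\tau$ (Theorem 15). For $\tau=1$ and any $\mu\in(0,1]$, no constant step brings the worst-case cost below order $\kappa^2$ per digit.

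The closest sharp result known to us concerns a different algorithm with an averaged centre, Malitsky's golden ratio algorithm [8]; see [9] for versions for (EP). Soe, Tam, and Vetrivel [10] find its exact parameter range for monotone mixed variational inequalities, with Euclidean distance and exact steps. There a planar rotation determines the range. The same classical test gives the necessary condition $\tau<\sqrt2-1$ here, and the familiar $\kappa^2$ obstruction at $\tau=1$. Our results show that this test gives the wrong threshold whenever $L>\beta$ or $\mu<1$.

Three ideas in the proofs come from elsewhere. Lemma 6 adapts Kiwiel's aggregation of cuts [11]. Cycles through roots of unity were used for the heavy-ball method in [12]. Rotations with position-dependent speed were used to test Runge–Kutta methods in [13].

We use the following terminology. A bifunction is *strongly pseudomonotone* with modulus $r>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-r\|x-y\|^2$. For $0<\beta\le L$, let $\mathcal H(\beta,L)$ be the class of $\beta$-strongly convex functions $h:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, and put
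$$H(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$
The letters $c$ and $K$ denote positive constants that depend only on $\beta,L,\mu,\tau$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\Theta(\cdot)$, unless stated otherwise.

Section 2 describes the algorithm and Section 3 proves convergence. Section 4 constructs the counterexamples and derives the rates. Section 5 lists what remains open.

## 2. Main Algorithm

**Assumption 1.** Problem (EP) has a solution, and there are $r\ge0$ and $\Lambda>0$ such that

(i) $f(y,x^*)\le-r\|y-x^*\|^2$ for every $y\in C$ and every solution $x^*$;

(ii) $f(x,z)-f(x,y)-f(y,z)\le\Lambda(\|x-y\|^2+\|y-z\|^2)$ for all $x,y,z\in C$.

Condition (i) holds with $r=0$ for pseudomonotone bifunctions and with $r>0$ for strongly pseudomonotone ones. If $r>0$, the solution is unique. Condition (ii) is Mastroeni's condition. It holds for (VIP) when $F$ is $\Lambda$-Lipschitz.

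**Algorithm 2.** Fix $\alpha>0$, $\mu,\tau\in(0,1]$, and $h\in\mathcal H(\beta,L)$.

*Step 1.* Choose $x^0\in C$ and put $k=0$.

*Step 2 (predictor).* Choose a convex function $\bar f_k\le f(x^k,\cdot)$ on $C$ for which
$$y^k=\arg\min_{y\in C}\{\alpha\bar f_k(y)+H(x^k,y)\}$$
exists and satisfies $f(x^k,y^k)\le\mu\bar f_k(y^k)$.

*Step 3 (corrector).* Compute
$$x^{k+1}=\arg\min_{y\in C}\{\alpha f(y^k,y)+(1-\tau)H(x^k,y)+\tau H(y^k,y)\}.$$
Increase $k$ by one and return to Step 2.

A *run* is any infinite sequence generated in this way. The exact model $\bar f_k=f(x^k,\cdot)$ is always admissible. For $\tau=1$, runs obey the iteration of [7, Algorithm 9], whatever corrector tolerance is prescribed there.

The behaviour of the algorithm is decided by the sign of
$$\sigma=\frac{(1-\theta)^2}{L}-\frac{\tau^2+\theta^2}{\beta},\qquad\text{where }\nu=1-\mu,\quad\theta=\tau+\nu.\tag{1}$$
The inequality in the abstract says that $\sigma>0$.

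*Remark 3.* If $\sigma\ge0$, then $\theta<1/2$, and in particular $\mu>\tau$. Thus $\sigma<0$ whenever $\tau=1$. For $\mu=1$, the sign of $\sigma$ is that of $\tau_*-\tau$. For general $\mu$, some $\tau>0$ gives $\sigma>0$ exactly when $\mu>\sqrt L/(\sqrt L+\sqrt\beta)$.

## 3. Convergence Analysis

Assumption 1 holds throughout this section. Fix a run and a solution $x^*$. Put $\varepsilon=\alpha\Lambda$, suppose that $\varepsilon\le1$, and write
$$\begin{aligned}
&a_k=x^k-y^k, &&b_k=y^k-x^{k+1}, &&d_k=\|a_k\|^2+\|b_k\|^2,\\
&u_k=\nabla h(x^k)-\nabla h(y^k), &&v_k=\nabla h(y^k)-\nabla h(x^{k+1}), &&w_k=(1-\tau)u_k+v_k,\\
&p_k=-\alpha\bar f_k(y^k), &&q_k=-\alpha f(x^k,x^{k+1}), &&H_k=H(x^k,x^*),\\
&R_k=\|x^k-x^*\|^2, &&W_k=R_k+d_{k-1}+d_k.
\end{aligned}$$
Unmarked sums run over $j\le k\le N$, where $1\le j\le N$ are arbitrary. The optimality conditions of the two steps give, for all $z\in C$,
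$$\alpha f(x^k,z)\ge-p_k+\langle u_k,z-y^k\rangle,\tag{2}$$
$$\alpha f(y^k,z)-\alpha f(y^k,x^{k+1})\ge\langle w_k,z-x^{k+1}\rangle.\tag{3}$$
Since $\langle u_k,a_k\rangle\ge0$, inequality (2) implies
$$\alpha f(x^k,z)\ge-p_k+\langle u_k,z-x^k\rangle.\tag{4}$$

The ratio $L/\beta$ enters the threshold through the following inequality.

**Lemma 4.** *For all $x,y,m\in\mathbb R^n$,*
$$H(x,y)-\langle m,x-y\rangle\ge\frac{\|\nabla h(x)-\nabla h(y)-m\|^2}{2L}-\frac{\|m\|^2}{2\beta}.$$

*Proof.* The left side is $\phi(y)-\phi(x)$, where $\phi=h-\langle\nabla h(x)-m,\cdot\rangle$. Now use the standard bounds $\phi(y)-\min\phi\ge\|\nabla\phi(y)\|^2/(2L)$ and $\phi(x)-\min\phi\le\|\nabla\phi(x)\|^2/(2\beta)$. □

**Lemma 5.** *For $k\ge1$,*
$$\beta\|a_k\|^2\le p_k\le K(d_{k-1}+d_k),\tag{5}$$
$$q_k\le p_k+\langle u_k,b_k\rangle,\tag{6}$$
$$-\alpha f(y^k,x^{k+1})\le q_k-\mu p_k+\varepsilon d_k.\tag{7}$$
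*If $\mu\ge\tau$, then also*
$$H_k-H_{k+1}\ge\alpha r\tau R_k+H(x^k,y^k)+H(y^k,x^{k+1})+\nu\langle u_k,b_k\rangle-\theta q_k-\varepsilon d_k.\tag{8}$$

*Proof.* Taking $z=x^k$ in (2) gives the lower bound in (5), and $z=x^{k+1}$ gives (6). The test in Step 2, condition (ii) for $(y^{k-1},x^k,y^k)$, and (3) at index $k-1$ give
$$\mu p_k\le-\alpha f(x^k,y^k)\le\langle w_{k-1},a_k\rangle+\varepsilon(\|b_{k-1}\|^2+\|a_k\|^2).$$
This proves the upper bound in (5). The test and (ii) for $(x^k,y^k,x^{k+1})$ give (7).

By the definition of $H$,
$$\begin{aligned}H_k-H_{k+1}={}&H(x^k,y^k)+H(y^k,x^{k+1})+(1-\tau)\langle u_k,b_k\rangle\\&+\tau\langle u_k,y^k-x^*\rangle+\langle w_k,x^{k+1}-x^*\rangle.\end{aligned}$$
Put $z=x^*$ in (2) and (3), and use (i) and (7). This yields
$$\langle u_k,y^k-x^*\rangle\ge\alpha rR_k-p_k,\qquad\langle w_k,x^{k+1}-x^*\rangle\ge\mu p_k-q_k-\varepsilon d_k.$$
The resulting coefficient of $p_k$ is $\mu-\tau\ge0$. Bounding $p_k$ from below by (6) proves (8). □

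To control $\sum q_k$, we average the minorants (4) and carry the average along the run. Only a small fraction of each error $p_k$ then has to be paid.

**Lemma 6.** *Let $0<\lambda\le1$, $m_j=u_j$, and $m_{k+1}=(1-\lambda)m_k+\lambda u_{k+1}$ for $k\ge j$. Then*
$$\sum q_k\le p_j+\sum\left\{\langle m_k,a_k+b_k\rangle+\lambda p_k+14\varepsilon\lambda^{-2}d_k\right\}.$$

*Proof.* Put $B=2\varepsilon/\lambda$, $s_k=a_k+b_k$, and
$$E_k=\sup_{z\in C}\{\langle m_k,z-x^k\rangle-\alpha f(x^k,z)-B\|z-x^k\|^2\}.$$
By (4), $E_j\le p_j$. Suppose that $E_k$ is finite, and set
$$E_k'=E_k+\langle m_k,s_k\rangle-q_k+14\varepsilon\lambda^{-2}d_k.$$
Condition (ii) gives
$$\alpha f(x^{k+1},z)\ge\alpha f(x^k,z)+q_k-\varepsilon\|s_k\|^2-\varepsilon\|z-x^{k+1}\|^2.$$
We also have $\|z-x^k\|^2\le(1+\lambda/2)\|z-x^{k+1}\|^2+(1+2/\lambda)\|s_k\|^2$ and $\|s_k\|^2\le2d_k$. Hence
$$\alpha f(x^{k+1},z)\ge\langle m_k,z-x^{k+1}\rangle-E_k'-(1+\lambda)B\|z-x^{k+1}\|^2.\tag{9}$$
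Taking $z=x^{k+1}$ shows that $E_k'\ge0$. Add $1-\lambda$ times (9) to $\lambda$ times (4) at index $k+1$. Since $(1-\lambda)(1+\lambda)\le1$, we obtain
$$E_{k+1}\le(1-\lambda)E_k'+\lambda p_{k+1}\le E_k'+\lambda p_{k+1}.$$
Iterating this inequality and using $E_N'\ge0$ proves the lemma. □

**Theorem 7.** *If $\sigma>0$, there is $\varepsilon_0=\varepsilon_0(\beta,L,\mu,\tau)>0$ such that, under Assumption 1 with $\alpha\Lambda\le\varepsilon_0$, every run converges to a solution $x^*$. If $r>0$, then*
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le1-c\min\{1,\alpha r\}.\tag{10}$$

*Proof.* By Remark 3, $\theta<1/2$ and (8) applies. Summing it and using Lemma 6, we get
$$H_j-H_{N+1}\ge\alpha r\tau\sum R_k+\sum S_k-p_j-\lambda\sum p_k-15\varepsilon\lambda^{-2}\sum d_k,\tag{11}$$
where
$$S_k=\big[H(x^k,y^k)-\langle\theta m_k,a_k\rangle\big]+\big[H(y^k,x^{k+1})-\langle\theta m_k-\nu u_k,b_k\rangle\big].$$
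Put $e_k=u_k-m_k$, so that $\theta m_k-\nu u_k=\tau m_k-\nu e_k$, and put $g_k=v_k-\tau m_k+\nu e_k$. Apply Lemma 4 to each bracket:
$$\begin{aligned}S_k&\ge\frac{\|(1-\theta)m_k+e_k\|^2+\|g_k\|^2}{2L}-\frac{\theta^2\|m_k\|^2+\|\tau m_k-\nu e_k\|^2}{2\beta}\\&\ge\frac\sigma2\left(\|m_k\|^2+\|e_k\|^2+\|g_k\|^2\right)+\left(\frac{1-\theta}L+\frac{\tau\nu}\beta\right)\langle m_k,e_k\rangle.\end{aligned}$$
The second line uses $\sigma\le1/L-\nu^2/\beta$. Its first term is at least $\sigma\beta^2d_k/10$, because
$$\beta^2d_k\le\|u_k\|^2+\|v_k\|^2\le5\left(\|m_k\|^2+\|e_k\|^2+\|g_k\|^2\right).$$
Its second term has a positive coefficient. We have $e_j=0$ and $\lambda e_k=(1-\lambda)(m_k-m_{k-1})$ for $k>j$, so
$$\sum\langle m_k,e_k\rangle\ge\frac{1-\lambda}{2\lambda}\left(\|m_N\|^2-\|m_j\|^2\right)\ge-\frac{\|u_j\|^2}{2\lambda}.$$
Together with (5), these bounds turn (11) into
$$H_{N+1}+\alpha r\tau\sum R_k+\left(\frac{\sigma\beta^2}{10}-K\lambda-\frac{15\varepsilon}{\lambda^2}\right)\sum d_k\le\frac K\lambda W_j.$$
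Choose first $\lambda$ and then $\varepsilon_0\le1$ so that the coefficient of $\sum d_k$ is at least $\sigma\beta^2/20$. For every solution $x^*$ we then have
$$R_{N+1}+\sum(d_k+\alpha rR_k)\le KW_j.\tag{12}$$

Thus the run is bounded and $d_k\to0$. Hence $p_k\to0$ and $u_k\to0$, and by (4) every limit point solves (EP). Take such a limit point as $x^*$. Then $\liminf W_j=0$, and (12) gives $x^k\to x^*$.

If $r>0$, then (12) gives
$$\sum_{k\ge j}W_k\le K\left(1+\frac1{\alpha r}\right)W_j.\tag{13}$$
The tails $Z_j=\sum_{k\ge j}W_k$ therefore satisfy $Z_{j+1}=Z_j-W_j\le(1-c\min\{1,\alpha r\})Z_j$. This proves (10). □

*Remark 8.* By (4), $x^k$ is $\Delta$-stationary in the sense of [3, 7] as soon as $\max\{\|u_k\|,p_k\}\le\alpha\Delta$. Under Theorem 7 the series $\sum_k(\|u_k\|^2+p_k)$ converges. The test is therefore met within $O(\Delta^{-2})$ iterations as $\Delta\to0$, with a constant depending on the run.

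For $\mu=1$ we can also say how large $r$ has to be to ensure convergence when $\sigma\le0$.

**Theorem 9.** *Let $\mu=1$ and $\sigma\le0$. There is $c_0=c_0(\beta,L,\tau)>0$ such that every run satisfies (10), provided Assumption 1 holds with*
$$\varepsilon=\alpha\Lambda\le c_0,\qquad(|\sigma|+\varepsilon)\varepsilon^2\le c_0\,\alpha r.$$

*Proof.* Here $\nu=0$, $\theta=\tau$, and $p_k=-\alpha f(x^k,y^k)$. Inequality (2) at $z=y^{k+1}$ and condition (ii) for $(x^k,x^{k+1},y^{k+1})$ give
$$q_k\le p_k-p_{k+1}+\langle u_k,b_k+a_{k+1}\rangle+\varepsilon(2d_k+d_{k+1}).$$
Sum (8), using this bound for $k<N$ and (6) for $k=N$. Put $u_j^-=0$ and $u_k^-=u_{k-1}$ for $k>j$. Apply Lemma 4 to $H(x^k,y^k)$ with $m=\tau u_k^-$ and to $H(y^k,x^{k+1})$ with $m=\tau u_k$. The result is
$$\begin{aligned}H_j-H_{N+1}\ge{}&\alpha r\tau\sum R_k-p_j-4\varepsilon\sum d_k\\&+\frac1{2L}\sum\|u_k-\tau u_k^-\|^2-\frac{\tau^2}\beta\sum\|u_k\|^2.\end{aligned}$$
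By the triangle inequality in $\ell^2$, the second line is at least $(\sigma/2)\sum\|u_k\|^2$. Therefore
$$R_{N+1}+\alpha r\sum R_k\le KW_j+K(|\sigma|+\varepsilon)\sum d_k.\tag{14}$$

It remains to bound $\sum d_k$. Inequalities (7), (3) at $z=y^k$, and (6) give
$$q_k-p_k+\varepsilon d_k\ge\langle w_k,b_k\rangle\ge\beta\|b_k\|^2+(1-\tau)(q_k-p_k).$$
With (5), this shows that $q_k\ge\beta d_k/2$ when $\varepsilon\le\beta\tau/2$.

Next, for $i<l$,
$$\alpha f(x^i,x^l)\le-\sum_{k=i}^{l-1}q_k+4\varepsilon(l-i)\sum_{k=i}^{l-1}d_k.\tag{15}$$
This is clear for $l-i=1$. Otherwise split the interval into two parts, each of length at most $2(l-i)/3$, and use induction and (ii). The endpoints of a part of length $m$ have squared distance at most $2m$ times the sum of its $d_k$. That sum thus receives the coefficient $4\varepsilon m+2\varepsilon m\le4\varepsilon(l-i)$, which proves (15).

Let $V_k=-\alpha f(x^k,x^*)\ge0$. By (2) and (5), $V_j\le KW_j$. Combining (15) with (ii) for $(x^i,x^l,x^*)$ gives
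$$\sum_{k=i}^{l-1}q_k\le V_i-V_l+6\varepsilon(l-i)\sum_{k=i}^{l-1}d_k+\varepsilon R_l.\tag{16}$$
Take $M=\lfloor\beta/(24\varepsilon)\rfloor$, which is at least 1 if $c_0$ is small. Some residue class modulo $M$ carries at most $1/M$ of $\sum R_k$. Cut $[j,N+1]$ at the indices in that class and add (16) over the pieces, which have length at most $M$. Since $q_k\ge\beta d_k/2$ and $6\varepsilon M\le\beta/4$, we obtain
$$\sum d_k\le K\left(W_j+\varepsilon^2\sum R_k+\varepsilon R_{N+1}\right).\tag{17}$$
Insert (17) into (14). For small $c_0$ this gives $R_{N+1}+\alpha r\sum R_k\le KW_j$. Using (17) once more gives (13), and hence (10). □

## 4. Application to Variational Inequality Problems: Lower Bounds

We now assume $\sigma\le0$ and construct cycles. The gradients $\nabla h(x^k)$ will be the vertices of a regular polygon. Along each side, the curvature of $h$ switches between values near $L$ and near $\beta$, in the pattern that makes Lemma 4 nearly tight.

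Put $T=1+\tau$. Let $\chi$ be the $T$-periodic function which, on $[0,T)$, equals $1/L$ for $\theta<t<1$ and $1/\beta$ elsewhere. Let $\bar\chi$ be its mean, and define
$$X(t)=\int_0^t\chi,\qquad\Phi(t)=\int_0^TX-(T-\theta t)X(t).$$

**Lemma 10.** *If $\sigma<0$, then $\Phi(1)>0$. If $\sigma=0$, then $\Phi(1-\zeta)\ge\tau\zeta/L$ for $0\le\zeta\le1/2$.*

*Proof.* We have
$$\Phi(1)=\int_0^1(\theta-t)\chi(t)\,dt+\int_1^T(T-t)\chi(t)\,dt.$$
This is positive if $\theta\ge1$, and equals $-\sigma/2$ if $\theta<1$.

Let $\sigma=0$. Then $\theta<1/2$, so $X$ has slope $1/L$ on $[1/2,1]$. Also
$$\theta X(1)=\frac{\theta^2}\beta+\frac{\theta(1-\theta)}L=\frac{1-\theta}L-\frac{\tau^2}\beta.$$
Substitution gives $\Phi(1-\zeta)=\zeta(\tau/L+\tau^2/\beta)+\theta\zeta^2/L$. □

Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $N$, put
$$\delta=\frac{2\pi}{NT},\qquad\omega=e^{iT\delta}=e^{2\pi i/N}.$$
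Let $\psi$ be a $T$-periodic function with Lipschitz derivative such that $\psi''=\chi-\bar\chi$ almost everywhere.

**Lemma 11.** *For all large $N$ there is $h\in\mathcal H(\beta,L)$ on $\mathbb C$ whose conjugate $G$ satisfies $G(\omega\xi)=G(\xi)$ and*
$$\nabla G(\xi)=\bar\chi+i\delta\big(X(t)+\psi'(0)\big)+O(\delta^2)\tag{18}$$
*whenever $\xi=1+i\delta t+O(\delta^2)$ and $0\le t\le T$.*

*Proof.* For a constant $A$ to be chosen, with $0\le A\delta\le1$, set
$$G(\xi)=\tfrac12|\xi|^2g(\arg\xi),\qquad g(\varphi)=\bar\chi+2(1-A\delta)\delta^2\psi(\varphi/\delta).$$
This function is invariant under multiplication by $\omega$. Its gradient $\xi(g+ig'/2)$ is Lipschitz. In the polar frame, its Hessian is almost everywhere
$$\begin{pmatrix}g&g'/2\\g'/2&g+g''/2\end{pmatrix}=\begin{pmatrix}\bar\chi&0\\0&(1-A\delta)\chi+A\delta\bar\chi\end{pmatrix}+O(\delta),$$
with an error bound independent of $A$.

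If $\chi$ is constant, take $\psi=0$, and there is no error. Otherwise $1/L<\bar\chi<1/\beta$. Both diagonal entries then lie in $[1/L,1/\beta]$, at distance at least $cA\delta$ from its endpoints. A sufficiently large fixed $A$ keeps the eigenvalues in that interval. Thus $G$ is $(1/L)$-strongly convex with $(1/\beta)$-Lipschitz gradient, and $h=G^*$ belongs to $\mathcal H(\beta,L)$.

At $\xi=e^{i\delta t}$ the gradient equals $\bar\chi+i\delta(\bar\chi t+\psi'(t))+O(\delta^2)$. Since $\bar\chi t+\psi'(t)=X(t)+\psi'(0)$, the Lipschitz continuity of $\nabla G$ gives (18). □

The next lemma closes the orbit exactly.

**Lemma 12.** *Let $0\le\zeta\le1/2$ and $0\le E\le1/\beta$. Put $t=1-\zeta$, $\rho=T/t-\tau$, and $x=\nabla G(1)$. For all large $N$ there is $\ell\in\mathbb C$, with $|\ell|=O(\delta)$, such that*
$$u=\ell x,\qquad y=\nabla G(1-u),\qquad w=\left(\rho\ell-\frac{E\delta^2}{|y|^2}\right)y$$
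*satisfy*
$$1-\tau u-w=\omega,\tag{19}$$
$$\langle u,x-y\rangle=\delta^2tX(t)+O(\delta^3),\tag{20}$$
$$(\tau|x|^2+\rho|y|^2)\operatorname{Re}\ell=\delta^2\big(\Phi(t)+E-\nu tX(t)\big)+O(\delta^3).\tag{21}$$
*Moreover, there is a $T\delta$-periodic function $\eta\ge1$ such that the map $P(z)=\eta(\arg z)\,\ell z$, with $P(0)=0$, is $K(\delta+\zeta)$-Lipschitz and satisfies $P(x)=\ell x$ and $P(y)=\rho\ell y$. All bounds are uniform in $\zeta$ and $E$.*

*Proof.* With $y=\nabla G(1-u)$ and $\ell=u/x$, equation (19) reads
$$u=\frac{1-\omega+E\delta^2y/|y|^2}{\tau+\rho y/x}.$$
On the disc $|u|\le2\delta$, both $x$ and $y$ equal $\bar\chi+O(\delta)$. The right side is therefore continuous there and equals $-i\delta t+O(\delta^2)$. Brouwer's theorem gives a solution, and
$$u=-i\delta t+O(\delta^2),\qquad w=-i\delta(T-\tau t)+O(\delta^2).$$
By (18), $y-x=i\delta X(t)+O(\delta^2)$. This proves (20).

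Let $\bar x=\int_0^1\nabla G(1+s(\omega-1))\,ds$ and $\bar X=T^{-1}\int_0^TX$. By (18), $\bar x-x=i\delta\bar X+O(\delta^2)$. By (19), $\langle\tau u+w,\bar x\rangle=G(1)-G(\omega)=0$. Consequently,
$$\begin{aligned}\tau\langle u,x\rangle+\langle w,y\rangle&=\tau\langle u,x-\bar x\rangle+\langle w,y-\bar x\rangle\\&=\delta^2\big(T\bar X-(T-\tau t)X(t)\big)+O(\delta^3).\end{aligned}$$
The left side equals $(\tau|x|^2+\rho|y|^2)\operatorname{Re}\ell-E\delta^2$. The coefficient of $\delta^2$ on the right is $\Phi(t)-\nu tX(t)$. This proves (21).

Finally, up to $O(\delta^2)$, the angles from $x$ to $y$ and from $y$ to $\omega x$ are $\delta X(t)/\bar\chi$ and $\delta(X(T)-X(t))/\bar\chi$. Both are at least $c\delta$, since $t\ge1/2$ and $T-t\ge\tau$. Let $\eta$ be the $T\delta$-periodic piecewise linear function with values $1$ at $\arg x$ and $\rho$ at $\arg y$. Since $1\le\rho\le1+4\zeta$, its slopes are at most $K\zeta/\delta$ in absolute value. Hence $P$ has Lipschitz constant at most $|\ell|(3+K\zeta/\delta)\le K(\delta+\zeta)$. □

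**Theorem 13.** *Let $\sigma\le0$, and let $\alpha,\Lambda>0$ be arbitrary. There are a problem (VIP) satisfying Assumption 1 with this $\Lambda$ and some $r>0$, a function $h\in\mathcal H(\beta,L)$, and a periodic run that stays at a constant positive distance from the unique solution. With $\varepsilon=\alpha\Lambda$, the following can be arranged.*

(a) *If $\sigma<0$, then $\alpha r\ge c\min\{1,\varepsilon\}^2$.*

(b) *If $\sigma=0$ and $\mu=1$, then $\alpha r\ge c\min\{1,\varepsilon\}^3$.*

(c) *If $\mu=1$, then $C=\mathbb R^2$, both steps are exact, and $f$ is strongly pseudomonotone with modulus $r$. If also $\sigma<0$, then $F$ is linear and strongly monotone.*

(d) *If $\mu<1$, then $C=\mathbb R^2\times[0,1]$.*

*Proof.* We distinguish two cases.

*Case 1: $\mu=1$.* Take $E=0$, $C=\mathbb C$, $F=P/\alpha$, and $h$ from Lemma 11. The exact steps are
$$\nabla h(y^k)=\nabla h(x^k)-P(x^k),\qquad\nabla h(x^{k+1})=\nabla h(x^k)-\tau P(x^k)-P(y^k).$$
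Both $P$ and $\nabla h=(\nabla G)^{-1}$ commute with multiplication by $\omega$. By (19), $x^k=\omega^kx$ and $y^k=\omega^ky$ form a run.

If $\sigma<0$, take $\zeta=0$. Then $P(z)=\ell z$, and Lemma 10 and (21) give $\operatorname{Re}\ell\ge c\delta^2$. If $\sigma=0$, take $\zeta=A'\delta$. For a sufficiently large constant $A'$, the term $\delta^2\Phi(t)\ge A'\tau\delta^3/L$ dominates the error in (21), so $\operatorname{Re}\ell\ge c\delta^3$. In both cases $P$ is $K\delta$-Lipschitz.

Suppose that $\langle P(z),z'-z\rangle\ge0$. Then $\langle\ell z,z'-z\rangle\ge0$, and hence
$$\langle\ell z',z'-z\rangle\ge\operatorname{Re}\ell\,|z'-z|^2.$$
Since $\eta\ge1$, the same bound holds with $P(z')$ in place of $\ell z'$. Thus $f$ is strongly pseudomonotone with $\alpha r=\operatorname{Re}\ell$, and its solution is $0$. Take the smallest admissible $N$ with $K\delta\le\varepsilon$. Then (ii) holds and $\delta\ge c\min\{1,\varepsilon\}$. This proves the theorem for $\mu=1$.

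*Case 2: $\mu<1$.* Take $\zeta=0$ if $\sigma<0$, and fix a small $\zeta>0$ if $\sigma=0$. In both cases $\Phi(t)>0$. Put
$$\gamma=\tfrac12\min\{\Phi(t),\nu tX(t)\},\quad E=\nu tX(t)-\gamma,\quad s_0=\delta\sqrt{\frac{\gamma}{2\beta}},\quad M=\frac{E\delta^2}{s_0}.$$
Then $0<\gamma\le E\le1/\beta$. For large $N$ we have $s_0\le1$ and, by (21), $\operatorname{Re}\ell\ge c\gamma\delta^2$. On $C=\mathbb C\times[0,1]$ use the auxiliary function $h(z)+\beta s^2/2$ and the operator
$$\alpha F(z,s)=\left(P(z)-\frac{Ms\,z}{\max\{|z|^2,|y|^2\}},\ M\right).$$
Thus $\alpha F(x,0)=(u,M)$ and $\alpha F(y,s_0)=(w,M)$.

At the iterate $(x,0)$, choose the model
$$\alpha\bar f(z,s)=\langle u,z-x\rangle-\beta s_0s.$$
On $C$ it lies below $\alpha f((x,0),(z,s))=\langle u,z-x\rangle+Ms$. Its proximal point is $(y,s_0)$. The test in Step 2 becomes
$$E\delta^2+\mu\beta s_0^2\le\nu\langle u,x-y\rangle.$$
The left side is at most $\delta^2(\nu tX(t)-\gamma/2)$, so the test holds for large $N$ by (20).

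By (19), the planar component of the corrector is $\omega x$. Its last component minimizes $Ms+\beta(s-\tau s_0)^2/2$ on $[0,1]$. This minimizer is $0$, because $Ms_0\ge\gamma\delta^2=2\beta s_0^2$. By rotational symmetry, $(\omega^kx,0)$ is a run.

It remains to check Assumption 1. The origin is a solution, since $\alpha F(0,0)=(0,M)$. On $C$,
$$\begin{aligned}\alpha\langle F(z,s),(z,s)\rangle&\ge\operatorname{Re}\ell\,|z|^2+Ms\max\left\{0,1-\frac{|z|^2}{|y|^2}\right\}\\&\ge c\min\{\operatorname{Re}\ell,M\}\,(|z|^2+s^2).\end{aligned}$$
The last inequality follows from $s\le1$ by treating $|z|\le|y|/2$ and $|z|>|y|/2$ separately. Hence the origin is the only solution, and (i) holds with $\alpha r=c\min\{\operatorname{Re}\ell,M\}$.

The map $z\mapsto z/\max\{|z|^2,|y|^2\}$ is bounded by $1/|y|$ and is $|y|^{-2}$-Lipschitz. So $\alpha F$ is $K(\delta+\zeta+M)$-Lipschitz. For fixed $\zeta$, the number $M$ is a fixed multiple of $\delta$. Choosing first $\zeta$ and then $N$ makes the Lipschitz constant at most $\varepsilon$, which gives (ii). When $\sigma<0$ we have $\zeta=0$, and choosing $N$ as in Case 1 gives (a). □

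*Remark 14.* One auxiliary function can serve for all step sizes. Write $G_N$ for the function in Lemma 11 and $G_0=\bar\chi|\xi|^2/2$. Let $b:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to 1 near 0. Put
$$G_\infty=G_0+\sum_{N\ge N_0}b(\ln|\xi|-2N)\,(G_N-G_0).$$
The summands have disjoint supports, and derivatives of $b$ add only $O(\delta)$ to the Hessian. For larger $A$ and $N_0$, the proof of Lemma 11 therefore gives $G_\infty^*\in\mathcal H(\beta,L)$. Dilating the $N$th example by $e^{2N}$ preserves $r$ and $\Lambda$ and produces a cycle for $G_\infty^*$.

We finish with the rates, now allowing either sign of $\sigma$. For $r>0$ and $\kappa=\Lambda/r\ge1$, define
$$\Gamma(\kappa)=1-\inf_{\alpha>0}\ \sup\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k}.$$
The supremum is over all dimensions, all problems satisfying Assumption 1 with these $r$ and $\Lambda$, all $h\in\mathcal H(\beta,L)$, and all runs. By scaling, only the ratio $\kappa$ matters. When $\Gamma(\kappa)$ is small and positive, $1/\Gamma(\kappa)$ is the order of the asymptotic number of iterations per digit.

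**Theorem 15.** *Fix $\beta,L,\mu,\tau$ and let $\kappa\to\infty$. If $\sigma>0$, then $\Gamma(\kappa)=\Theta(\kappa^{-1})$. If $\sigma<0$, then $\Gamma(\kappa)\le K\kappa^{-2}$. If $\mu=1$, then*
$$\Gamma(\kappa)=\begin{cases}\Theta(\kappa^{-1}),&0<\tau<\tau_*,\\ \Theta(\kappa^{-3/2}),&\tau=\tau_*,\\ \Theta(\kappa^{-2}),&\tau_*<\tau\le1,\end{cases}\qquad\tau_*=\frac1{1+\sqrt{2L/\beta}}.$$
*These three orders are unchanged if the supremum is restricted to problems that are strongly pseudomonotone with modulus $r$.*

*Proof.* Note that $\alpha r=\varepsilon/\kappa$. For $\sigma>0$, Theorem 7 with $\varepsilon=\varepsilon_0$ gives $\Gamma\ge c/\kappa$. For $\mu=1$, Theorem 9 applies with $\varepsilon=c\kappa^{-1/2}$ if $\sigma=0$, and with $\varepsilon=c/\kappa$ if $\sigma<0$. This gives all the lower bounds on $\Gamma$.

For the upper bounds, first take $C=\mathbb R$, $h(x)=\beta x^2/2$, and $F(x)=ax$ with $r\le a\le\Lambda$. Exact steps give
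$$x^{k+1}=(1-Ts+s^2)\,x^k,\qquad s=\alpha a/\beta.$$
The choice $a=\Lambda$ shows that a worst-case rate below 1 requires $\varepsilon<2\beta$. The choice $a=r$ shows that the worst-case rate is at least $1-2\varepsilon/(\beta\kappa)$. Hence $\Gamma\le4/\kappa$.

Let $\sigma<0$ and $\varepsilon<2\beta$. The cycle of Theorem 13(a) belongs to the class unless $\varepsilon/\kappa>c\varepsilon^2$. A rate below 1 thus requires $\varepsilon\le K/\kappa$, and so $\Gamma\le K\kappa^{-2}$. If $\sigma=0$ and $\mu=1$, Theorem 13(b) forces $\varepsilon\le K\kappa^{-1/2}$ in the same way, and so $\Gamma\le K\kappa^{-3/2}$.

For $\mu=1$, all the examples used are strongly pseudomonotone with modulus $r$. This proves the last assertion. □

## 5. Conclusions

Under Assumption 1, with exact correctors and constant steps, Theorems 7 and 13 show that Algorithm 2 has a safe step size exactly when $\sigma>0$. The fully recentred method of [7] lies outside this region for every $\mu\in(0,1]$. Moving the centre back into the region, when $\mu$ is large enough to allow it, removes the need for $r>0$. It also reduces the worst-case cost per digit from at least order $\kappa^2$ to order $\kappa$.

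We have not determined whether the region grows for monotone bifunctions when $\mu<1$, or whether it then includes the boundary when $\mu=1$. The exact order of $\Gamma$ for $\mu<1$ and $\sigma\le0$, and the best value of $\varepsilon_0$, also remain open.
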